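# The Depth of Small Born-Again Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing a tree ensemble by one faithful decision tree helps interpretation only if that tree has few leaves and short paths. We determine how far these two goals can conflict. Suppose that a classifier has a faithful tree of depth $d$, that its minimum number of leaves is $L$, and that we allow $L^K$ leaves. We prove that the depth needed in the worst case is $2^{\Theta(d/K^2+\log d)}$. In particular, every tree whose size is within a fixed polynomial of the optimum may be exponentially deeper than necessary. Conversely, over a wide range of parameters, limiting the depth to $Cd$ raises the worst-case number of leaves from $s$ to $s^{\Theta(\log s/\log C)}$. The lower bounds use binary features and two classes. The upper bounds hold for any number of numerical features and classes, and are obtained by letting pruned copies of a leaf-optimal tree vote.

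## 1 Introduction

A decision tree can be hard to read for two reasons. With many leaves, it cannot be inspected as a whole. With long paths, its individual decisions depend on too many tests. Both issues arise when a tree ensemble is converted into a single tree.

Vidal, Pacheco and Schiffer (2020) studied this conversion under the requirement of *faithfulness*: the new, born-again tree must agree with the ensemble on the entire feature space. They minimized the depth, the number of leaves, and the two in lexicographic order. In their experiments the objectives were nearly compatible. Minimizing leaves raised the average depth from 9.3 to 11.8, and giving priority to depth raised the average number of leaves from 227 to 266. We ask whether any such compatibility is guaranteed.

Formally, let $F$ be the decision function of a tree ensemble. Let $D(F)$ be the minimum depth and $L(F)$ the minimum number of leaves of a faithful tree. Throughout, $\log$ has base two and all implied constants are absolute.

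**Problem 1 (Small and shallow born-again tree).** *Given a tree ensemble with decision function $F$ and an integer $K\ge1$, find a faithful tree of minimum depth among those with at most $L(F)^K$ leaves.*

Let $\Gamma(d,K)$ be the largest optimal value of Problem 1 over all ensembles with $D(F)\le d$.

**Theorem 1.** *For all integers $d\ge2$ and $K\ge1$,*
$$\log\Gamma(d,K)=\Theta\!\left(\frac{d}{K^2}+\log d\right).$$

A leaf-optimal tree has at most $2^d$ leaves, so its depth is below $2^d$. Theorem 1 shows that exponential depth does occur, and that no fixed polynomial allowance of leaves removes it. Depth polynomial in $d$ is guaranteed exactly when $K=\Omega(\sqrt{d/\log d})$.

We can also fix the depth and count leaves. For $\Delta\ge d$, let $\Lambda(d,s,\Delta)$ be the smallest number such that every $F$ with $D(F)\le d$ and $L(F)\le s$ has a faithful tree of depth at most $\Delta$ with at most that many leaves. Write
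$$\kappa=\lceil \log s/\log d\rceil .$$

**Theorem 2.** *There is a constant $A$ such that, for all integers $d,s$ with $2\le d\le s^{1/3}$ and all $C$ with $A\kappa^3\le C\le s$,*
$$\log\Lambda(d,s,Cd)=\Theta\!\left(\min\left\{d,\ \frac{\log^2 s}{\log C}\right\}\right).$$
*The lower bound holds for every $C\ge2$, already with binary features and two classes.*

For example, if $s=d^3$, then staying within a sufficiently large constant multiple of $d$ costs $s^{\Theta(\log s)}$ leaves. Whenever $\log^2s\le d\le s^{1/3}$, polynomially many leaves are guaranteed exactly when $C=s^{\Omega(1)}$. All proofs are given in the supplementary material.

### 1.1 State of the Art

The question connects the compression of ensembles with the complexity theory of decision trees.

**Faithful compression.** Vidal et al. (2020) gave dynamic programs for born-again trees. They bounded the optimal depth by *stacking* the trees of the ensemble, that is, by attaching a copy of each tree to every leaf of the previous one. Komusiewicz et al. (2023) showed that a single tree may have to be exponentially larger than an ensemble. Akkerman et al. (2026) compress ensembles into smaller ensembles. None of these works bounds the conflict between the two size measures of a single tree.

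**Size versus depth.** Chikalov et al. (2016) studied when one tree is exactly optimal for several measures at once. Janota and Morgado (2020) asked about the trade-off between depth and size for trees fitted to data. Arya (2002) proved a trade-off for axis-parallel partitions of $n$ segments in the plane: logarithmic height may require size $\Omega(n\log n)$, and linear size may require height $n^{\Omega(1)}$. That loss in size is only logarithmic. Strong trade-offs are known in proof complexity (Razborov, 2016), where trees solve search problems with many valid answers.

**Quasi-polynomial bounds.** Ehrenfeucht and Haussler (1989) showed that a Boolean function with a small DNF and a small CNF has a tree of quasi-polynomial size. Jukna et al. (1999) showed that this cannot be improved to polynomial size. Chattopadhyay et al. (2023) derandomized decision tree size at quasi-polynomial cost, in analogy with the result of Nisan (1991) for depth. These results concern whether a small tree exists. In Problem 1 it exists, and its depth is at issue.

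**Techniques.** Our upper bound combines the standard use of random restrictions to remove long paths with multiplicative weights (Littlestone and Warmuth, 1994). Our lower bound borrows the tournament structure of the sink function (Chattopadhyay et al., 2020). It also uses a hidden certificate that is easier to find with randomness than without, as in the pointer functions of Ambainis et al. (2017).

**Summary.** To our knowledge, the published literature does not decide whether every classifier has a faithful tree that is polynomially close to optimal in both measures.

### 1.2 Contributions

Our contribution is threefold. First, we answer this question negatively, with an exponential gap in depth. The main idea is that a deep tree can use the position of the first nonzero feature in a long list as a random seed, whereas a shallow tree cannot afford to look for it. Second, we give a rebalancing procedure that matches this lower bound up to the constant in the exponent, independently of the number of features, thresholds and classes. Third, we show that on binary features the obstruction is specific to single trees: a voting ensemble of $O(\log s)$ small, shallow trees always exists.

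## 2 Fundamentals

We first fix the notation. We then state the structural property on which the upper bounds rest.

**Cells.** The thresholds of an ensemble divide feature $j$ into $m_j$ intervals. As in Vidal et al. (2020), we regard $F$ as a function on the grid of cells $\mathcal S=\prod_j\{1,\dots,m_j\}$. Fixing one point in each interval shows that other thresholds help neither objective. Every function on such a grid is the decision function of an ensemble. The features are *binary* if all $m_j=2$.

**Regions.** A *region* is a product of nonempty intervals in $\mathcal S$. The *split* $(j,l)$, where $1\le l<m_j$, tests whether $z_j\le l$. It *cuts* a region that has cells on both of its sides. It is a *face* of a region whose $j$-th interval ends at $l$ or begins at $l+1$.

**Trees.** In Sections 2 and 3 we assume $D(F)\le d$ and $L(F)\le s$, with $d,s\ge2$. We fix a faithful tree $T$ with at most $s$ leaves. After deleting redundant nodes, every split of $T$ cuts the region of its node. In particular, every leaf is a nonempty region on which $F$ is constant.

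**Restrictions.** A *restriction $\omega$ of rate $\eta$* treats the features independently. It freezes feature $j$ at $1$ with probability $\eta$, freezes it at $m_j$ with probability $\eta$, and otherwise leaves it free. The cell $z^\omega$ is $z$ with its frozen coordinates overwritten.

The leaves of $T$ may have very many faces. The next theorem supplies regions with few faces that still separate the classes in an approximate sense. We call these regions *witnesses*. The function $F$ need not be constant on them.

**Theorem 3.** *Let $w=1024\kappa d$. There is a finite multiset of regions $B$, each with at most $w$ faces, with masses $\mu(B)>0$ summing to at most $s$, that has the following property. Let $z$ be a cell, and let $c_1,\dots,c_q$ ($q\ge0$) be regions on which $F$ never takes the value $F(z)$. Then the witnesses that contain $z$ and are disjoint from at least $q/2$ of the $c_i$ have total mass at least $1/2$.*

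The witnesses are leaves of random restrictions of $T$. The size of $T$ limits their mass and their number of faces. The existence of a tree of depth $d$ ensures that a restriction rarely changes the class of a given cell.

## 3 Methodology

We describe the new tree as a procedure that asks splits about an unknown cell $z$. The procedure descends $T$ several times. In each descent it may skip a test and enter the smaller subtree, so it may reach a wrong leaf. Weights on the witnesses ensure that this happens in fewer than half of the descents, for every $z$.

Fix $0<\varepsilon\le2^{-8}$ and set
$$E=\left\lfloor\frac{8\log(2s^2)}{\log(1/\varepsilon)}\right\rfloor+1,\qquad \delta=\frac{\varepsilon}{2\kappa},\qquad \gamma=\frac{\ln s}{w}.$$
Then $E\le4\log s$ and $\gamma\le1$. Since $\varepsilon^{-E/8}\ge2^E$ and $\varepsilon^{-E/8}>2s^2$, we also have
$$\tfrac12\,\varepsilon^{-E/4}>2^Es^2. \tag{1}$$

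The procedure maintains the region $\rho$ of cells consistent with the answers received, and a counter $n(B)$ for each witness. Let $a(B)$ be the number of faces of $B$ that cut $\rho$. The current *weight* of $B$ is
$$W(B)=\begin{cases}\mu(B)\,\varepsilon^{-n(B)}\exp(\gamma\, a(B))&\text{if }B\cap\rho\ne\emptyset,\\ 0&\text{otherwise.}\end{cases}$$
Asking a split shrinks $\rho$ and never increases a weight.

Write $|v|$ for the number of leaves below a node $v$ of $T$. The child of $v$ with fewer leaves is its *small* child and the other is its *large* child, with ties broken arbitrarily. The node is *balanced* if its small child has more than $|v|/\sqrt d$ leaves.

**General algorithm structure.** Algorithm 1 handles balanced nodes exactly. At an unbalanced node, it shifts the threshold toward the large child until enough witness faces have been passed. If there are not enough, it omits the test. Each question updates $\rho$.

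```
Algorithm 1  Shallow-Born-Again(z)
 1: ρ ← S;  n(B) ← 0 for every witness B
 2: for e = 1 to E do
 3:    Z_e ← total current weight;  v ← root of T
 4:    while v is not a leaf do            // (j,l) is the split of v
 5:       if (j,l) does not cut ρ then move to the child on the side of ρ
 6:       else if v is balanced then ask (j,l) and follow the answer
 7:       else              // small child on the left; otherwise mirror
 8:          l' ← least level ≥ l such that (j,l') cuts ρ and the witnesses
                  with a face among (j,l),...,(j,l') have weight ≥ δ·Z_e
 9:          if l' does not exist then move to the small child
10:          else ask (j,l'); move to the small child if z_j ≤ l',
                  and to the large child otherwise
11:    c_e ← region of the leaf v in T
12:    n(B) ← n(B) + 1 for every witness B disjoint from c_e
13: return the most frequent class among c_1,...,c_E
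```

**Theorem 4.** *Algorithm 1 defines a faithful tree of depth $O(\kappa^2d/\varepsilon)$ with at most $s^E$ leaves.*

Agreement on the entire feature space is essential here. Consider the data set of all pairs $(\mathbf e_i,y)$, where $\mathbf e_i$ is a unit vector of length $2n$ and $y\in\{0,1\}^d$ has the same parity as $i$. Label each pair by this parity. One consistent tree has depth $d$, and another has $2n$ leaves. In a consistent tree of depth below $n$, a path that sees only zeros in the first part leaves an odd and an even position untested. It must therefore test all of $y$, and the tree has at least $2^d$ leaves. For $n=d^{10}$ this is exponential, whereas Theorem 4 gives $d^{O(\log d)}$ leaves at depth $O(d)$ for total classifiers with these parameters.

On binary features, the $E$ pruned copies of $T$ can be chosen in advance.

**Theorem 5.** *If the features are binary, there are $E$ trees, each with at most $s$ leaves and depth $O(\kappa d\log s/\varepsilon)$, such that more than half of them return $F(z)$ on every cell $z$.*

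For $\varepsilon=2^{-8}$, this ensemble has only $O(s\log s)$ leaves in total. The superpolynomial cost appears when it is converted into one shallow tree.

## 4 Worst-Case Instances

We now construct classifiers with three properties:

1. They have a shallow faithful tree.
2. They have a small faithful tree.
3. Every faithful tree is either much deeper than the first or much larger than the second.

### 4.1 Instance Preparation

Fix integers $r\ge30$ and $t,b\ge1$, and set $R=600r$ and $N=tR$. All features take values in $\{0,1\}$.

**Locks.** There are $N$ locks, arranged in $t$ rows and $R$ columns. A lock has $t$ players. It contains one feature for each pair of players, which names the winner of their match, and a register of $3t$ features for each player. The vector of all lock features is $y$.

**Patterns.** A pattern $\pi$ assigns to each lock a flag (*active* or *inactive*), a player called the *champion*, and a *word* in $\{0,1\}^{3t}$. We say that $y$ *matches* $\pi$ if, in every active lock, the champion beats all other players and the champion's register holds the word. This is a conjunction of at most $4tN$ conditions.

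**Probes.** A probe selects one lock in each column. It is *good* for $\pi$ if at least $3R/4$ of its locks are active in $\pi$, and *bad* otherwise.

**Groups.** There are $2^r$ groups, each with $4t$ probes and $2^{4rt}$ patterns. Probes and patterns are indexed, so repetitions count separately.

**Theorem 6.** *The probes and patterns can be chosen so that:*

- *(P1) Each pattern has fewer than $2t$ bad probes, counted over all groups.*
- *(P2) Any two patterns have equal words in fewer than $R/2$ locks.*
- *(P3) For every group, every assignment of at most $rt^2$ lock features extends to a vector $y$ that matches a pattern of that group.*

Fix such a choice. Give each probe $b$ further features, its *switches*, and let $x$ be the vector of all switches. A probe is *on* if one of its switches equals $1$. Define $F_\pi(x,y)=1$ if and only if

- $y$ matches $\pi$,
- no probe that is bad for $\pi$ is on, and
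- some probe in the group of $\pi$ is on.

The classifier is $F=\bigvee_\pi F_\pi$.

### 4.2 Complexity of the Born-Again Trees

A good probe identifies the matching pattern after opening only $R$ of the $N$ locks. On an input of class $1$, every probe that is on is good for that pattern. A deep tree can therefore scan the switches and trust the first probe it finds on. A shallow tree must leave many switches untested, and (P3) then forces it to branch on many lock features.

**Theorem 7.** *The classifier $F$ has the following properties.*

- *(a) $D(F)\le4800rt^2+6tb$.*
- *(b) $L(F)\le b^2\,2^{2500rt}$.*
- *(c) $F$ is the majority vote of $4t-1$ trees, each of which satisfies both bounds.*
- *(d) Every faithful tree of depth below $2tb\,2^r$ has more than $2^{rt^2}$ leaves. More generally, if $F^{-1}(0)$ is a union of regions with fewer than $2tb\,2^r$ faces each, then there are more than $2^{rt^2}$ of them.*

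For fixed $t$ and $b=1$, the ensemble in (c) has a constant number of trees of depth $O(r)$. If $t\ge2500$, all its leaf-optimal born-again trees have depth at least $2^r$. Part (d) also shows that overlapping rules do not avoid the lower bound.

The same instances show that the number of trees in Theorem 5 has the right order. Let $\log^2s\le d\le s^{1/3}$ and $A'\log^3s\le C\le s$, for a large constant $A'$. Theorem 5 gives $O(\log s/\log C)$ trees of depth at most $Cd$ with at most $s$ leaves each. Stacking $M\le C$ such trees gives depth at most $C^2d$ and at most $s^M$ leaves. Theorem 2 therefore forces $M=\Omega(\log s/\log C)$ in the worst case.

## 5 Conclusions

We determined, up to constants in the exponent, the depth that a faithful tree may need when its number of leaves is within any given power of the optimum. The compatibility observed by Vidal et al. has no polynomial worst-case guarantee. The exact price is that of stacking about $\log s/\log C$ pruned copies of a leaf-optimal tree.

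These are worst-case statements with large constants, and they make no prediction about forests trained on particular data. The matching upper bound in Theorem 2 also requires $C\ge A\kappa^3$. It would be useful to identify properties of trained ensembles that exclude the behavior of Section 4, and to test whether weighted pruning gives shallower born-again trees in practice.

## Supplementary Material – Proofs

Theorems 1 and 2 are deduced from Theorems 4 and 7, whose proofs do not use them.

**Proof of Theorem 1.** *Lower bound.* The parity of $d$ bits gives $\Gamma(d,K)\ge d$. Set $t=2500K$, $b=1$ and $r=\lfloor d/(4806t^2)\rfloor$. If $r<30$, then $d/K^2=O(1)$ and we are done. Otherwise Theorem 7 gives a classifier with $D(F)\le d$ and
$$L(F)^K\le2^{2500Krt}=2^{rt^2}.$$
By part (d), every faithful tree with at most $L(F)^K$ leaves has depth at least $2^r=2^{\Omega(d/K^2)}$.

*Upper bound.* For $K=1$, a leaf-optimal tree has depth below $2^d$. Let $K\ge2$. We may assume that $F$ is not constant, and we put $s=L(F)$. If $K\log s\ge d$, a depth-optimal tree has at most $2^d\le s^K$ leaves. Otherwise $\log s<d/K$. Choose $\varepsilon$ by
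$$\log(1/\varepsilon)=\max\left\{8,\ \frac{8\log(2s^2)}{K-1}\right\}\le8+\frac{48\log s}{K}\le 8+\frac{48d}{K^2}.$$
Then $E\le K$ and $\kappa\le d$. Theorem 4 gives at most $s^K$ leaves and depth $O(d^3\,2^{48d/K^2})$. ∎

**Proof of Theorem 2.** *Upper bound.* A depth-optimal tree gives $\Lambda\le2^d$. Let $A_0\ge1$ be the constant in the depth bound of Theorem 4, and put $A=(2^8A_0)^{3/2}$ and $\varepsilon=A_0\kappa^2/C$. From $C\ge A\kappa^3$ we get $1/\varepsilon\ge2^8C^{1/3}$. The tree of Theorem 4 then has depth at most $Cd$. Since $C\le s$, we have $E=O(\log s/\log C)$.

*Lower bound.* For $C\ge2$, set
$$r=\max\{30,\lceil\log C\rceil+4\},\qquad t=\left\lfloor\min\left\{\frac{\log s}{7500r},\ \sqrt{\frac d{9600r}}\right\}\right\rfloor ,$$
so that $r=\Theta(\log C)$.

If $t=0$, then either $\log s<7500r$, or else $d<9600r=O(\log s)$. In both cases the claimed lower bound is $O(\min\{d,\log s\})$. It is attained by the parity of $\min\{d,\lfloor\log s\rfloor\}$ bits.

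If $t\ge1$, put $b=\lfloor d/(12t)\rfloor\ge d/(24t)$. Theorem 7 gives $D(F)\le d$ and $L(F)\le d^2s^{1/3}\le s$. Moreover, $2tb\,2^r\ge16Cd/12>Cd$. Hence
$$\log\Lambda(d,s,Cd)\ge rt^2=\Omega(\min\{d,\log^2s/r\}).\qquad ∎$$

**Proof of Theorem 3.** Let $\omega$ have rate $\eta=1/(64d)$. For a leaf $\ell$ of $T$, put $B(\omega,\ell)=\{z:z^\omega\in\ell\}$. This set is empty or is a region with at most two faces for each feature tested on the path to $\ell$, and no other faces. Take it as a witness, with mass $\Pr[\omega]$, whenever it is nonempty and that path tests at most $w/2$ distinct features. The total mass is at most $s$.

Fix $z$, and let $B_\omega$ be the set $B(\omega,\ell)$ that contains $z$. We bound two failure probabilities.

*The set $B_\omega$ is usually a witness.* Follow $z^\omega$ down $T$, revealing the state of each feature when it is first tested. Call such a first test a *deviation* if $z^\omega$ and $z$ fall on different sides of it. Given the past, each first test is a deviation with probability exactly $\eta$.

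The deviations on the path to a leaf are determined by that leaf and $z$. Each requires a different feature to be frozen at a specified value. The probability of reaching a leaf with at least $\kappa$ deviations is therefore at most $s\eta^\kappa\le1/64$, because $s\le d^\kappa$.

Let $Y$ count the features revealed until the $\kappa$-th deviation or the end of the path, whichever comes first. Then $\mathbb E Y\le\kappa/\eta=w/16$, so $\Pr[Y>w/2]\le1/8$. Thus $B_\omega$ fails to be a witness with probability at most $1/64+1/8$.

*The set $B_\omega$ usually avoids the $c_i$.* A tree of depth $d$ tests at most $d$ features of any cell $u$. Hence
$$\Pr[F(u^\omega)\ne F(u)]\le2\eta d=1/32.$$
Let $u_i$ be the cell of $c_i$ that is closest to $z$ in every coordinate. Any region that contains $z$ and meets $c_i$ contains $u_i$. If $B_\omega$ meets $c_i$, then $z^\omega$ and $u_i^\omega$ reach the same leaf, although $F(z)\ne F(u_i)$. This has probability at most $1/16$. By Markov's inequality, $B_\omega$ meets more than half of the $c_i$ with probability at most $1/8$.

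The required mass is at least $1-1/64-1/8-1/8>1/2$. ∎

**Proof of Theorem 4.** The algorithm is deterministic and accesses $z$ only through splits, so it defines a decision tree. By Theorem 3 with $q=0$, some witness contains $z$, so every $Z_e$ is positive.

*Leaves.* The two answers to a question lead to different children in $T$. Given the earlier rounds, different answer sequences in one round therefore end at different leaves of $T$. There are at most $s^E$ complete answer sequences.

*Depth.* A path of $T$ contains at most $\sqrt d\ln s$ balanced nodes, because each multiplies the number of remaining leaves by less than $1-1/\sqrt d$. It enters the small child of an unbalanced node at most $\log s/\log\sqrt d\le2\kappa$ times.

It remains to count the questions in Line 10 that lead to the large child. Before such a question, all of $(j,l),\dots,(j,l')$ cut $\rho$. Afterwards none of them does. Witnesses of total weight at least $\delta Z_e$ thus have their weights multiplied by at most $\exp(-\gamma)\le1-\gamma/2$. The total weight drops by at least $\gamma\delta Z_e/2$, which can happen at most $2/(\gamma\delta)$ times in a round. The depth is therefore at most
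$$4\log s\left(\sqrt d\ln s+2\kappa+\frac{4\kappa w}{\varepsilon\ln s}\right)=O(\kappa^2d/\varepsilon).$$
Here we used $\log s\le\kappa\log d$ and $\log^2d=O(\sqrt d)$.

*Growth of the weight.* Consider a move to the small child in Line 9 or 10, with the small child on the left. Suppose that a witness meets $\rho$ after the move and lies entirely on the right of $(j,l)$. Its $j$-th interval begins at some $h+1>l$, and its face $(j,h)$ cuts $\rho$. In Line 10 we also have $h<l'$. By the nonexistence or minimality of $l'$, these witnesses have total weight below $\delta Z_e$. Their weight does not increase before Line 12.

Now let $B$ meet $\rho$ at the end of the descent and be disjoint from $c_e$. Since both are regions, $B$ lies entirely on the wrong side of some split on the path to $c_e$. The side chosen at a node contains the final $\rho$, except possibly at the moves to a small child in Lines 9 and 10. There are at most $2\kappa$ such moves. The witnesses updated in Line 12 therefore have total weight at most $2\kappa\delta Z_e=\varepsilon Z_e$.

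Line 12 multiplies their weights by $1/\varepsilon$, so the total weight after round $e$ is at most $2Z_e$. Initially it is at most $s\exp(\gamma w)=s^2$. The final total weight is at most $2^Es^2$.

*Faithfulness.* Suppose that at least $E/2$ of the leaves $c_e$ have a class different from $F(z)$. Apply Theorem 3 to these leaves. Witnesses of total mass at least $1/2$ contain $z$ and end with $n(B)\ge E/4$. They meet $\rho$ throughout, so the final total weight is at least $\frac12\varepsilon^{-E/4}$. This contradicts (1). ∎

**Proof of Theorem 5.** Draw independent restrictions $\omega_1,\dots,\omega_E$ of rate $\eta=\varepsilon/(2w)$. Let $T_e$ be $T$ with the tests of features frozen by $\omega_e$ resolved. It has at most $s$ leaves and computes $z\mapsto F(z^{\omega_e})$.

On binary features, a path of $T$ tests each feature at most once. A leaf of depth above $h=\eta^{-1}\ln(4Es)$ survives in $T_e$ with probability at most $(1-\eta)^h\le1/(4Es)$. With probability at least $3/4$, all the $T_e$ thus have depth at most $h=O(\kappa d\log s/\varepsilon)$.

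For a witness $B$, let $n(B)$ count the restrictions that freeze a feature carrying a face of $B$. Each does so with probability at most $2\eta w=\varepsilon$. Hence the expectation of $\sum_B\mu(B)\varepsilon^{-n(B)}$ is at most $2^Es$. This sum is at most $2^Es^2$ with probability at least $1/2$. Fix restrictions for which both events hold.

Given $z$, let $c_e$ be the leaf of $T$ that contains $z^{\omega_e}$. If $B$ contains $z$ and is disjoint from $c_e$, then $\omega_e$ is counted in $n(B)$. If at least half of the trees erred on $z$, Theorem 3 would make the sum at least $\frac12\varepsilon^{-E/4}$. This contradicts (1). ∎

**Proof of Theorem 6.** Make all choices independently. Each flag is active with probability $7/8$. Champions, words, and the lock selected by a probe in each column are uniform. There are at most $2^{5rt}$ patterns.

*(P1).* By Hoeffding's inequality, a pattern has more than $3N/16$ inactive locks with probability at most $\exp(-N/128)\le2^{-6rt}$. Fix a pattern for which this does not occur. The number of its inactive locks in a random probe is a sum of $R$ independent indicators, with mean at most $3R/16$. The probe is thus bad with probability at most $\exp(-R/128)\le2^{-6r}$. The probability of at least $2t$ bad probes is at most
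$$\binom{4t2^r}{2t}2^{-12rt}\le(6\cdot2^r)^{2t}\,2^{-12rt}\le2^{-6rt}.$$
So (P1) fails with probability at most $2\cdot2^{-rt}$.

*(P2).* Two patterns have equal words in at least $R/2$ locks with probability at most $2^N2^{-3tR/2}=2^{-300rt}$. So (P2) fails with probability at most $2^{-290rt}$.

*(P3).* Fix an assignment of at most $rt^2$ lock features. Say that an assigned match feature *spoils* the loser, and that an assigned register feature spoils the owner of the register. The assignment extends to match a pattern if no active lock has a spoiled champion. A lock with $q$ assigned features meets this requirement with probability at least
$$\tfrac18+\tfrac78\max\{0,1-q/t\}\ge8^{-q/t}.$$
For $q\le t$ this inequality follows from convexity, and for $q>t$ it is immediate. Multiplying over the locks, a random pattern can be matched with probability at least $8^{-rt}$. All $2^{4rt}$ patterns of a group fail with probability at most $\exp(-2^{rt})$.

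There are at most $4t^2N=2400rt^3$ lock features. So (P3) fails with probability at most
$$2^r\,3^{2400rt^3}\exp(-2^{rt})\le\exp(-2^{rt-1}),$$
where we used $rt\ge30$ and $rt^3\le(rt)^3$. The three failure probabilities sum to less than one. ∎

**Proof of Theorem 7.** Put $g=4tN+6tb$. Each $F_\pi$ has a tree with at most $g$ tests and $g+1$ leaves. It first checks the matching conditions and the switches of the bad probes, returning $0$ at the first violation. It then scans the switches of the group, returning $1$ at the first nonzero switch and $0$ if there is none.

To *open* a lock, play a knockout tournament of $t-1$ matches and read the survivor's register. This takes at most $4t$ tests. If $y$ matches $\pi$, then opening an active lock of $\pi$ reveals its word.

For a probe $i$, define a tree $T_i$ that first opens the $R$ locks of $i$. Call $\pi$ a *candidate* if $i$ is good for $\pi$ and the word of $\pi$ was read in each of its active locks in $i$. Two candidates would have equal words in at least $R/2$ locks, contrary to (P2). The tree evaluates $F_\pi$ for the candidate, and returns $0$ if there is none. Therefore
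$$T_i\ \text{ computes }\bigvee_{\pi:\ i\text{ is good for }\pi}F_\pi. \tag{2}$$
It has depth at most $4tR+g$ and at most $2^{4tR}(g+1)$ leaves.

*(a)* Open all $N$ locks, and retain the patterns whose words were read in all their active locks. Every pattern matched by $y$ is retained. By (P1), two retained patterns would share a good probe. They would both be candidates for it, which is impossible. It thus suffices to evaluate at most one $F_\pi$. The depth is at most $4tN+g=4800rt^2+6tb$.

*(b)* Scan all switches. If none equals $1$, return $0$. Otherwise run $T_i$ for the probe $i$ that owns the first nonzero switch. Since $i$ is on, it is good for every $\pi$ with $F_\pi(x,y)=1$. By (2), the answer is correct. The number of leaves is at most
$$1+4t2^rb\cdot2^{2400rt}(g+1)\le b^2\,2^{2500rt}.$$

*(c)* Take any $2t$ probes. By (P1) and (2), $F$ is the disjunction of their trees. Adding $2t-1$ constant trees of class $1$ turns this disjunction into a majority vote. Each tree satisfies the bounds in (a) and (b).

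*(d)* Suppose that $F^{-1}(0)$ is a union of at most $2^{rt^2}$ regions, each fixing fewer than $2tb\,2^r$ features. All inputs $(\mathbf 0,y)$ have class $0$. One region $c$ therefore contains at least a $2^{-rt^2}$ fraction of them. It fixes at most $rt^2$ lock features, and every switch that it fixes equals $0$.

Some group has fewer than $2tb$ switches fixed by $c$. By (P3), there is a vector $y$ consistent with $c$ that matches a pattern $\pi$ of this group. By (P1), more than $2t$ probes of the group are good for $\pi$. One of their switches is therefore not fixed by $c$. Let $x$ equal $1$ at this switch and $0$ elsewhere. Then $(x,y)\in c$ and $F_\pi(x,y)=1$, a contradiction.

Applying this to the leaves of class $0$ proves the statement about trees. ∎

## References

Akkerman, F., Ferry, J., Guyard, T., and Vidal, T. PACE: Prune-and-compress ensemble models. arXiv:2605.06278, 2026.

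Ambainis, A., Balodis, K., Belovs, A., Lee, T., Santha, M., and Smotrovs, J. Separations in query complexity based on pointer functions. *Journal of the ACM*, 64(5), 2017.

Arya, S. Binary space partitions for axis-parallel line segments: Size-height tradeoffs. *Information Processing Letters*, 84(4), 2002.

Chattopadhyay, A., Dahiya, Y., Mande, N. S., Radhakrishnan, J., and Sanyal, S. Randomized versus deterministic decision tree size. In *STOC*, 2023.

Chattopadhyay, A., Mande, N. S., and Sherif, S. The log-approximate-rank conjecture is false. *Journal of the ACM*, 67(4), 2020.

Chikalov, I., Hussain, S., and Moshkov, M. Totally optimal decision trees for Boolean functions. *Discrete Applied Mathematics*, 215, 2016.

Ehrenfeucht, A. and Haussler, D. Learning decision trees from random examples. *Information and Computation*, 82(3), 1989.

Janota, M. and Morgado, A. SAT-based encodings for optimal decision trees with explicit paths. In *SAT*, 2020. arXiv:2609.27874.

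Jukna, S., Razborov, A., Savický, P., and Wegener, I. On P versus NP ∩ co-NP for decision trees and read-once branching programs. *Computational Complexity*, 8(4), 1999.

Komusiewicz, C., Kunz, P., Sommer, F., and Sorge, M. On computing optimal tree ensembles. In *ICML*, 2023. arXiv:2306.04423.

Littlestone, N. and Warmuth, M. K. The weighted majority algorithm. *Information and Computation*, 108(2), 1994.

Nisan, N. CREW PRAMs and decision trees. *SIAM Journal on Computing*, 20(6), 1991.

Razborov, A. A new kind of tradeoffs in propositional proof complexity. *Journal of the ACM*, 63(2), 2016.

Vidal, T., Pacheco, T., and Schiffer, M. Born-again tree ensembles. arXiv:2003.11132, 2020.
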